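# How Much Averaging Does Q-learning with Soft Partitions Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**— Melo and Ribeiro claimed that Q-learning with linear function approximation converges under a fixed learning policy when the basis is a soft partition, with soft-state aggregation as a special case. The two methods use different updates, and the first can diverge. We determine how far one must move from the first toward the second. Give the averaging update weight $\lambda>0$, put $\kappa=(1-\lambda)/\lambda$, and let $\gamma$ be the discount factor. The mixed update converges to a single limit on all geometrically ergodic, fully explored problems with $m$ cells if and only if $\gamma(1+2\kappa+\dots+2\kappa^{m-1})\le1$. We then consider all Lipschitz, shift-invariant updates that use only the current target and the active cells, and that reduce to Q-learning at states lying in a single cell. We characterize those that converge whenever every cell has such states with positive probability. None of them always solves the projected Bellman equation. Among those that learn from evenly shared states, full averaging has the smallest worst-case error for representable value functions.

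## I. INTRODUCTION

Q-learning [2] converges when it stores one value for each state-action pair. On a large state space values must be shared, and a soft partition is a simple way to share them. Each state belongs to several cells, with weights that sum to one, and its value is the weighted mean of the cell values. Linear interpolation, normalized Gaussian kernels and normalized tile coding all have this form.

There are two classical ways to train such an approximation. The *gradient* update compares the sampled target with the value of the current state. The *averaging* update compares it with the value of each active cell. Melo and Ribeiro [1] stated that the gradient update converges to a fixed point of the projected Bellman operator whenever the basis functions satisfy $\sum_i|\xi_i|\le1$. They read this bound as preventing "colliding updates", and presented soft-state aggregation [6] as a special case.

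That theorem cannot hold as stated. Multiplying the basis by a constant only rescales the parameters and the step sizes, so the bound does not prevent the known forms of divergence [3]–[5]. Averaging updates do converge [6]–[9], but they are biased even when the optimal Q-function is representable.

In this paper we ask how much of the gradient update can be kept. We first mix the two updates and find the exact critical discount factor for every positive averaging weight and every number of cells. We then allow any *local* update rule, as defined in Section III, including nonlinear ones. We show that a precise version of "no colliding updates" is necessary and sufficient for convergence on all problems in which every cell has states of its own. Finally, we determine the cost of this condition in accuracy. In particular, no local rule has both properties claimed in [1], at any positive discount factor.

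Section II fixes the framework and Section III states the results. Related work, an example and some remarks follow. All proofs are in the appendices.

## II. THE MARKOV DECISION PROCESS FRAMEWORK

Let $(\mathcal X,\mathcal A,\mathsf P,r,\gamma)$ be a Markov decision process with compact state space, finite action set, bounded rewards $r(x,a,x')$ and $0<\gamma<1$. Its optimal Q-function $Q^*$ is the fixed point of
$$(\mathbf Hq)(x,a)=\int\big[r(x,a,x')+\gamma\max_b q(x',b)\big]\,\mathsf P_a(x,dx').$$

A trajectory $\{x_t,a_t,r_t\}$ is generated by a fixed policy with $\delta(x,a)>0$. As in [1], the state chain is geometrically ergodic, with invariant law $\mu$. We use this assumption in its drift form [10, Ch. 15]: for some finite function $W\ge1$ and constants $C$ and $0<\rho<1$,
$$\|\mathsf P_\delta^t(x,\cdot)-\mu\|_{TV}\le CW(x)\rho^t,\qquad \mathsf P_\delta^tW\le CW. \tag{1}$$

A *soft partition with $m$ cells* is a measurable map $f$ from $\mathcal X$ to the probability simplex $\Delta_m$, with components linearly independent in $L^2(\mu)$. Each action has a parameter vector $\theta^a\in\mathbb R^m$, and
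$$Q_\theta(x,a)=f(x)^\top\theta^a,\qquad V_\theta(x)=\max_aQ_\theta(x,a).$$
The basis functions $f_i(x)\mathbb I\{a=b\}$ satisfy the bound of [1].

We call the process, the policy and the partition together an *instance*. It is *anchored* if $\mu\{x:f(x)=e_i\}>0$ for every cell $i$, where $e_i$ is the $i$th unit vector.

At time $t$ only the parameters of $a_t$ change:
$$\theta_{t+1}^{a_t}=\theta_t^{a_t}+\alpha_t\,\Gamma\big(f(x_t);\theta_t^{a_t},y_t\big),\qquad y_t=r_t+\gamma V_{\theta_t}(x_{t+1}). \tag{2}$$
The map $\Gamma$ is the *rule*. Step sizes are deterministic and nonnegative, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

We use three terms for the behavior of a rule on an instance.

- It *converges* if there is a $\theta^*$ such that $\theta_t\to\theta^*$ w.p.1 for all initial conditions and step sizes.
- It is *bistable* if there are two disjoint compact sets, each containing an initial parameter from which the iterates never leave that set with probability at least $1-C\sum\alpha_t^2$.
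- It *diverges* if, from some initial parameter, $\|\theta_t\|\to\infty$ with probability at least $1-C\sum\alpha_t^2$.

Here $C$ does not depend on the step sizes. Either of the last two properties therefore excludes the first.

## III. MAIN RESULTS

For $0\le\lambda\le1$, consider the rule
$$\Gamma_i^\lambda(p;\vartheta,y)=p_i\big[y-(1-\lambda)\,p^\top\vartheta-\lambda\vartheta_i\big]. \tag{3}$$
The algorithm of [1] is $\lambda=0$, and the averaging update is $\lambda=1$. For $\lambda>0$ put $\kappa=(1-\lambda)/\lambda$ and
$$g_m=1+2\kappa+2\kappa^2+\dots+2\kappa^{m-1}.$$
Equivalently,
$$g_1=1,\qquad \lambda g_{j+1}=1+(1-\lambda)g_j. \tag{4}$$

**Theorem 3.1:** Let $0<\lambda\le1$ and $m\ge1$.

1) **Convergence.** If $\gamma g_m\le1$, then $\Gamma^\lambda$ converges on every instance with $m$ cells.

2) **Limit.** In that case $\theta^*$ is the unique parameter for which each $\theta^{*a}$ minimizes, over $\vartheta\in\mathbb R^m$,
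$$\mathbb E_\mu\Big[\delta(x,a)\Big(\big(\mathbf HQ_{\theta^*}(x,a)-f(x)^\top\vartheta\big)^2+\lambda\operatorname{Var}_{f(x)}(\vartheta)\Big)\Big],$$
where $\operatorname{Var}_p(\vartheta)=\sum_ip_i\vartheta_i^2-(p^\top\vartheta)^2$.

3) **Sharpness.** If $\gamma g_m>1$, then $\Gamma^\lambda$ is bistable on a finite anchored instance with $m$ cells and three actions.

*Proof:* See Appendix II.

The threshold $1/g_m$ does not involve the learning policy or the conditioning of the basis.

One might hope to do better with a rule outside (3), for instance one that clips, gates or redistributes its updates. We call a measurable rule, defined for all $m$, *local* if it has the following properties.

- **(L1)** $\Gamma_i(p;\vartheta,y)=0$ when $p_i=0$. The other components depend only on $y$ and the pairs $(p_j,\vartheta_j)$ with $p_j>0$, and relabeling the cells relabels the components.
- **(L2)** For each $m$, $\Gamma$ is Lipschitz in $(\vartheta,y)$ and bounded at $(0,0)$, uniformly in $p$.
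- **(L3)** $\Gamma(p;\vartheta+c\mathbf 1,y+c)=\Gamma(p;\vartheta,y)$ for all real $c$.
- **(L4)** $\Gamma_i(e_i;\vartheta,y)=y-\vartheta_i$.

A local rule is *collision-free* if, for all $p,i,\vartheta,y$,
$$\Gamma_i(p;\vartheta+v,y+u)\le\Gamma_i(p;\vartheta,y)\quad\text{whenever } v_i=\|v\|_\infty\text{ and }|u|\le\gamma v_i. \tag{5}$$
This is equivalent to requiring, wherever $\Gamma_i(p;\cdot,\cdot)$ is differentiable,
$$-\partial_i\Gamma_i\ \ge\ \sum_{j\ne i}|\partial_j\Gamma_i|+\gamma|\partial_y\Gamma_i|. \tag{6}$$
Indeed, differentiating (5) gives (6). Conversely, by Rademacher's and Fubini's theorems, (6) can be integrated along almost every line parallel to $(v,u)$, and continuity gives (5).

**Theorem 3.2:** Let $\Gamma$ be a local rule.

1) **Sufficiency.** If $\Gamma$ is collision-free, it converges on every anchored instance.

2) **Necessity.** Otherwise it is bistable on a finite anchored instance with two actions.

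3) **Divergence.** If $\Gamma$ is linear in $(\vartheta,y)$ and not collision-free, it diverges on a finite anchored instance with two actions and zero rewards.

*Proof:* See Appendix III.

For (3), condition (6) reads $2\lambda-1+2(1-\lambda)p_i\ge\gamma$ for all $p_i\in(0,1]$. Also, $g_m\le1/(2\lambda-1)$ when $\lambda>1/2$. The two theorems thus give a dichotomy: $\Gamma^\lambda$ converges on all instances if
$$\lambda\ge\frac{1+\gamma}{2},$$
and diverges on some finite instance otherwise.

Our last result concerns accuracy. We say that $Q^*$ is *representable with variation $\omega$* if $Q^*=Q_{\bar\theta}$ and $|\bar\theta_i^a-\bar\theta_j^a|\le\omega$ whenever cells $i$ and $j$ both have positive weight at some state.

**Theorem 3.3:** Let $\Gamma$ be a local rule that converges on every anchored instance.

1) **Exactness forces discarding.** Suppose the limit is $Q^*$ on every anchored one-action instance with representable $Q^*$. Then $\Gamma_i(p;\cdot,\cdot)\equiv0$ whenever $p_i<(1+\gamma)/2$. This cutoff is attained: the rule
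$$\Gamma_i=p_i\,(y-p^\top\vartheta)\,\mathbb I\{p_i\ge(1+\gamma)/2\} \tag{7}$$
converges to $Q^*$ on every anchored instance with representable $Q^*$.

2) **The projected fixed point is lost.** On some finite anchored instance, the limit of $\Gamma$ does not solve $Q=\mathcal P\mathbf HQ$. Here $\mathcal P$ is the orthogonal projection onto the span of the basis under the stationary state-action law.

3) **Full averaging is optimal.** Suppose that, for each $k$, when $p$ is uniform on $k$ cells, the active components of $\Gamma$ increase in $y$ with slope at least some $\chi_k>0$. For all $\omega,\eta>0$ there is a finite anchored instance, with $Q^*$ representable with variation $\omega$, on which
$$\|Q_{\theta^*}-Q^*\|_\infty\ge(1-\eta)\frac{\omega}{1-\gamma}.$$
The rule $\Gamma^1$ has error at most $\omega/(1-\gamma)$ on every instance with such a $Q^*$.

*Proof:* See Appendix IV.

## IV. RELATED WORK

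Singh, Jaakkola and Jordan [6] update one cell drawn from $f(x_t)$. For a given target their expected increment is $\Gamma^1$, although their target also samples a cell at the next state. Gordon [7] showed that averagers preserve the contraction of the Bellman operator. Reynolds [8] and Szepesvári and Smart [9] analyzed incremental averaging updates, and Wiering [11] compared them with the gradient update. These works concern the endpoints of (3). Convergence at $\lambda=1$, and the upper bound in Theorem 3.3(3), follow the classical contraction argument. Rule (7) is close in spirit to the representative-state method of Tsitsiklis and Van Roy [4].

For the gradient update, Melo, Meyn and Ribeiro [12] gave a sufficient condition relating the learning policy to the greedy policies. Lim and Lee [13] proved convergence under row diagonal dominance of the mean dynamics, and Lee and Lim [14] studied those dynamics as a switched system. Mehta and Meyn [5] gave examples with no projected fixed point or with several.

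Theorem 3.2(1) is the diagonal dominance argument. The new part is its converse, which holds sample by sample and for nonlinear rules. Dominance does not yield Theorem 3.1: when $\lambda\le1/2$, (6) fails at every discount factor, yet the threshold $1/g_m$ is positive.

Merke and Schoknecht [15], [16] studied convergence of synchronous linear iterations for arbitrary transitions, and refuted one proposed modification of the update. Hutter, Yang-Zhao and Majeed [17] gave conditions on the features for a class of temporal-difference methods to find the true value function. We instead characterize the update rules, at each discount factor. We know of no earlier exact threshold for (3), or counterpart of Theorems 3.2(2) and 3.3 for local rules.

Several ideas come from other fields. Passing from $\lambda=0$ to $\lambda=1$ is *mass lumping* in finite elements [19]. Geometrically graded weights are a known way to make least-squares projections large in the maximum norm [20]. Theorem 3.3 is analogous to Godunov's accuracy barrier for monotone schemes [21]. Our invariant set is defined by weak majorization [22], and Lemma 1.1 is a version of the rescaled ODE method [23].

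## V. AN ILLUSTRATIVE EXAMPLE

Suppose the learner draws $k$ cells independently from $f(x_t)$ and forms their empirical distribution $\hat f$. It then applies the gradient update $\hat f\,(y_t-\hat f^\top\theta_t^{a_t})$, with $y_t$ as in (2). One draw gives the cell sampling of [6], while $k\to\infty$ gives the algorithm of [1]. Since
$$\mathbb E[\hat f\hat f^\top]=\tfrac1k\operatorname{diag}f+\big(1-\tfrac1k\big)ff^\top,$$
the expected increment is $\Gamma^{1/k}$. Lemma 1.1 allows this extra randomness, so Theorem 3.1 applies.

**TABLE I.** Critical discount factor with $k$ draws and $m$ cells.

| Draws | $m=2$ | $m=3$ | $m=4$ | General $m$ |
|---|---|---|---|---|
| 1 | 1 | 1 | 1 | $1$ |
| 2 | 1/3 | 1/5 | 1/7 | $1/(2m-1)$ |
| 3 | 1/5 | 1/13 | 1/29 | $1/(2^{m+1}-3)$ |

A second draw describes the state more accurately, but it already destroys the unconditional guarantee. With a third, the threshold is exponentially small in the number of cells.

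To see the failure, take $k=m=2$ and $\gamma=0.4$. In the construction of Appendix II-C, the limiting equilibrium equations reduce to
$$z^+=1+0.8\max(z^+,0)-0.4\max(z^-,0)$$
and its mirror image, where $z^\pm$ are values of two different actions. Both $(5,-1)$ and $(-1,5)$ are stable solutions, and they have different greedy policies.

## VI. CONCLUDING REMARKS

The intuition in [1] that convergence depends on avoiding collisions can be made exact, as a condition on the update rule. For the mixed rule and arbitrary partitions, it leaves the gradient update a weight of at most $(1-\gamma)/2$.

We note three limits of our results. First, above the threshold of Theorem 3.1 we prove bistability with $m$ cells, while our divergent examples may use more cells. We have not determined the threshold for mere boundedness at fixed $m$. Second, the counterexamples use very uneven visit frequencies, so restrictions on $\mu$ or $\delta$ can permit larger discount factors. Third, local rules exclude methods with auxiliary memory, global weight decay, or updates to the parameters of the next state.

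## APPENDIX I
## AUXILIARY RESULTS

### A. Tracking the ODE

Write (2) as $\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,Y_t)$. Here $Y_t$ consists of $(x_t,a_t,x_{t+1})$ and any fresh independent randomness. The map $F$ is uniformly Lipschitz in $\theta$ and bounded at $0$. Let $h$ be its stationary mean and $\phi_\tau$ the flow of $\dot\theta=h(\theta)$.

Put $\tau_t=\sum_{i<t}\alpha_i$ and fix $T>0$. Let $t_0=0$, and let $t_{n+1}$ be the first $t$ with $\tau_t\ge\tau_{t_n}+T$. Define
$$E_n=\max_{t_n\le t\le t_{n+1}}\frac{\|\theta_t-\phi_{\tau_t-\tau_{t_n}}(\theta_{t_n})\|}{1+\|\theta_{t_n}\|}.$$

**Lemma 1.1:** For every $\eta>0$, we have $\sum_n\mathbb P[E_n>\eta]\le C\sum_t\alpha_t^2$. The constant depends on the step sizes only through an upper bound for them.

*Proof:* Condition on the history at time $s=t_n$, writing $\mathbb E_s$ for the conditional expectation. Put
$$R=1+\|\theta_s\|,\qquad \tilde\theta_t=\phi_{\tau_t-\tau_s}(\theta_s),\qquad v_n=\sum_{t_n\le t<t_{n+1}}\alpha_t^2.$$
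Within this window, $\theta_t$, $\tilde\theta_t$ and $N_t=F(\tilde\theta_t,Y_t)-h(\tilde\theta_t)$ have norm at most $CR$.

For $i<j$, conditioning at time $i+1$ and using (1) gives
$$|\mathbb E_s[N_i^\top N_j]|\le CR^2W(x_s)\rho^{j-i}.$$
Hence $\mathbb E_s\|\sum_{i=s}^{t-1}\alpha_iN_i\|^2\le CR^2W(x_s)v_n$. Moreover,
$$\theta_t-\tilde\theta_t=\sum_{i=s}^{t-1}\alpha_i\big[F(\theta_i,Y_i)-F(\tilde\theta_i,Y_i)\big]+\sum_{i=s}^{t-1}\alpha_iN_i+O(Rv_n).$$
Gronwall's inequality in conditional $L^2$, followed by (1), yields $\mathbb E[\|\theta_t-\tilde\theta_t\|^2/R^2]\le Cv_n$.

The normalized error changes by at most $C_1\alpha_t$ in one step. Divide the window into intervals of ODE length $\eta/(2C_1)$, and apply Chebyshev's inequality at the first index in each. The number of intervals is bounded, so $\mathbb P[E_n>\eta]\le Cv_n$. ∎

**Lemma 1.2:** If $\phi_\tau$ is a $\frac12$-contraction in some norm for all $\tau\ge T$, then the rule converges to the unique zero of $h$.

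*Proof:* Since the maps $\phi_\tau$ commute, the unique fixed point $\theta^*$ of $\phi_T$ is fixed by all of them. By Lemma 1.1 and Borel–Cantelli, $E_n\to0$ w.p.1. The inequality
$$\|\theta_{t_{n+1}}-\theta^*\|\le\tfrac12\|\theta_{t_n}-\theta^*\|+E_n(1+\|\theta_{t_n}\|)$$
gives $\theta_{t_n}\to\theta^*$. The definition of $E_n$ then covers the intermediate times. ∎

### B. Traps

A *trap* is a product of compact intervals and Euclidean balls on whose boundary the field points strictly inward. The set $\bigcup_{1\le\tau\le2}\phi_\tau(\mathcal T)$ is then a compact subset of the interior of the trap $\mathcal T$. By Lemma 1.1 with $T=1$, iterates started in $\mathcal T$ stay in any prescribed neighborhood of it with probability at least $1-C\sum\alpha_t^2$. Thus *two disjoint traps imply bistability*.

Call a continuous field *triangular* near one of its zeros if, in some ordering, each component depends only on its own and earlier coordinates, and strictly decreases in its own. Such a zero has arbitrarily small box traps: choose the half-widths from last to first, each small enough for the later faces to point inward. We also allow the ordering to begin with a block of components $\gamma\max_bd_b-d_a$, for which every cube centered at $0$ is a trap.

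### C. Hub instances

All our examples have three kinds of states.

- A *hub* $o$ moves to each probe with a probability called the probe's *weight*, and otherwise stays at $o$.
- A *probe* has a specified membership vector and reward. It moves to the hub or to a pure state, according to a specified law.
- The *pure state* $[c]$ of cell $c$ has membership $e_c$ and returns to the hub.

Transitions and rewards do not depend on the action. Unspecified rewards are zero. A probe of weight $\pi$ has stationary mass $\mu(o)\pi$, and the mass of a pure state is the flow into it.

The weights will be multiples of powers of a small $\varepsilon$. We divide each component of $h$ by a positive number, using the same number for all coordinates of a ball, and let $\varepsilon\to0$. We call the locally uniform limit the *limit field*. Its traps are traps of $h$ for small $\varepsilon$.

We initially allow unplayed actions and unvisited pure states. After fixing $\varepsilon$, give every action, and every move from the hub to a pure state, a sufficiently small positive probability. This produces an irreducible, aperiodic, anchored instance. It changes $h$ arbitrarily little on compact sets, and so preserves all the strict inequalities we use.

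## APPENDIX II
## PROOF OF THEOREM 3.1

### A. An invariant set

Let $\mathcal K$ be the set of $v\in\mathbb R^m$ such that, for every nonempty $S\subseteq\{1,\dots,m\}$,
$$\sum_{i\in S}v_i^2\le g_m^2+g_{m-1}^2+\dots+g_{m-|S|+1}^2. \tag{8}$$
It is the unit ball of a norm $\|\cdot\|_{\mathcal K}$, and $\|v\|_\infty\le g_m$ on $\mathcal K$.

**Proposition 2.1:** If $v\in\mathcal K$ and (8) is an equality for $S$, then
$$\sum_{i\in S}v_i\,\Gamma_i^\lambda(p;v,u)\le0\qquad\text{for all }p\in\Delta_m,\ |u|\le1. \tag{9}$$

*Proof:* Put $j=m-|S|$. Compare the equality for $S$ with (8) after removing one index, adding one index, or removing two. For distinct $i,k\in S$ and $l\notin S$, this gives
$$|v_i|\ge g_{j+1}\ge1,\qquad |v_l|\le g_j,\qquad v_i^2+v_k^2\ge1+g_2^2. \tag{10}$$

Fix $q=p^\top v$. On the polytope $\{p\in\Delta_m:p^\top v=q\}$, the left side of (9) is linear in $p$. The vertices of this polytope have at most two nonzero entries, so it suffices to consider such $p$. If the support of $p$ misses $S$, the sum is zero. Two cases remain.

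*The support is $\{i,l\}$ with $i\in S$ and $l\notin S$.* Changing the signs of $v$ and $u$ if necessary, assume $v_i>0$. Then $q\ge-g_j$, and by (4),
$$u-(1-\lambda)q-\lambda v_i\le1+(1-\lambda)g_j-\lambda g_{j+1}=0.$$

*The support lies in $S$.* The sum equals $uq-q^2-\lambda\operatorname{Var}_p(v)$, which is nonpositive if $|q|\ge1$. If $|q|<1$, the support carries two values $a$ and $-b$ with $a,b\ge1$, and
$$\operatorname{Var}_p(v)=(a-q)(b+q).$$
By (10),
$$(a+b-1)^2=a^2+b^2-1+2(a-1)(b-1)\ge g_2^2,$$
so $a+b\ge1+g_2=2/\lambda$. The larger of the factors $a-q$ and $b+q$ is therefore at least $1/\lambda$, and the smaller is at least $1-|q|$. Hence
$$\lambda\operatorname{Var}_p(v)\ge1-|q|\ge|q|-q^2\ge uq-q^2. \qquad ∎$$

### B. Convergence and its limit

Fix an instance and assume $\gamma g_m\le1$. For an action $a$, consider
$$\dot v=\mathbb E_\mu\big[\delta(x,a)\,\Gamma^\lambda(f(x);v,u(\tau,x))\big],\qquad v(0)=0, \tag{11}$$
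where $|u|\le1$ and $u$ is continuous in $\tau$. Whenever $\|v\|_{\mathcal K}\ge1$, apply Proposition 2.1 to $(v,u)/\|v\|_{\mathcal K}$. It shows that the right derivative of $\|v\|_{\mathcal K}$ is nonpositive. Thus $v$ remains in $\mathcal K$.

We claim that $\|v\|_\infty\le G$ for a constant $G$ with $\gamma G<1$. If $m=1$ or $\lambda=1$, take $G=g_m=1$. Otherwise, at a point of $\mathcal K$ with $v_i=g_m$, all other coordinates have modulus at most $g_{m-1}$. Then (4) gives
$$\dot v_i\le-(1-\lambda)(g_m+g_{m-1})\,\mathbb E_\mu[\delta(x,a)f_i(x)^2]<0.$$
By compactness, there is $G\in(0,g_m)$ such that $\dot v_i<0$ on $\mathcal K\cap\{v_i\ge G\}$, for all $i$, $a$ and inputs $u$. The claim follows by symmetry.

Let $d$ be the difference of two solutions of $\dot\theta=h(\theta)$. Each $d^a$ obeys the differential equation in (11) with an input bounded by $\gamma\|d(\tau)\|_\infty$. Its unforced part is $-B_ad^a$, where
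$$B_a=\mathbb E_\mu\big[\delta(x,a)\big(\lambda\operatorname{diag}f+(1-\lambda)ff^\top\big)\big]$$
is positive definite. By superposition, there are $C,\beta>0$ such that, for $s\le\tau$,
$$\|d(\tau)\|_\infty\le Ce^{-\beta(\tau-s)}\|d(s)\|_\infty+\gamma G\sup_{[s,\tau]}\|d\|_\infty.$$

Put $D(s)=\sup_{\tau\ge s}\|d(\tau)\|_\infty$. Taking $s=0$ on finite intervals gives $D(0)\le C\|d(0)\|_\infty/(1-\gamma G)$. We also obtain
$$D(s+T)\le(Ce^{-\beta T}+\gamma G)D(s).$$
For large $T$ the factor is below one, so $d$ decays exponentially, uniformly over pairs of solutions. Lemma 1.2 proves Statement 1.

The equation $h(\theta^*)=0$ reads
$$B_a\theta^{*a}=\mathbb E_\mu[\delta(x,a)f(x)\,\mathbf HQ_{\theta^*}(x,a)].$$
These are the normal equations of Statement 2.

### C. Sharpness

Assume $\gamma g_m>1$, so that $m\ge2$ and $\lambda<1$. Define a matrix $L$ by
$$(Lv)_1=v_1,\qquad (Lv)_j=\lambda v_j+(1-\lambda)v_{j-1}\quad(j\ge2).$$
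Let $\tilde L$ be $L$ with the sign of its subdiagonal reversed. Then $\tilde L^{-1}=|L^{-1}|$ entrywise, $L\mathbf 1=\mathbf 1$, and $\tilde Lg=\mathbf 1$ for $g=(g_1,\dots,g_m)^\top$.

The last row of $L^{-1}$ thus has signs $\sigma_j=(-1)^{m-j}$, sum $1$ and absolute sum $g_m$. Its positive entries sum to $w_+=(g_m+1)/2$ and its negative entries to $-w_-$, where $w_-=(g_m-1)/2$. Choose $s\in(0,1]$ with
$$\gamma sw_+<1<\gamma sg_m.$$

*The instance.* The actions are $0,+,-$. The hub has membership $\mathbf 1/m$, and action $0$ is played at the hub and at pure states. Number the cells forward for action $+$ and backward for action $-$, writing $v_j^+=\theta_j^+$ and $v_j^-=\theta_{m+1-j}^-$.

Let $\bar v=(-R,\dots,-R,1)^\top$ with $R$ large. For each $a\in\{+,-\}$ and $1\le j\le m$, introduce a probe of weight $\varepsilon^{2j}$ at which $a$ is played.

- In the numbering of $a$, its membership is $e_1$ if $j=1$, and $\varepsilon e_j+(1-\varepsilon)e_{j-1}$ otherwise.
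- Its reward is $(L\bar v)_j$.
- With probability $1-s$ it moves to the hub. Otherwise it moves to $[m]$ if $\sigma_j=a$, and to $[1]$ if not, in the original numbering.

Coordinate $v_j^a$ receives its own probe with a factor $\varepsilon^{2j+1}$, or $\varepsilon^2$ if $j=1$. It receives the next probe with a factor $O(\varepsilon^{2j+2})$. The limit field for $v^a$ is therefore $y^a-Lv^a$, where $y_j^a$ is the expected target at probe $(a,j)$. The limit field for $\theta^0$ is $\Gamma^\lambda(\mathbf 1/m;\theta^0,\gamma V_\theta(o))$.

*A zero of the limit field.* Let $I^a$ be the indicator vector of $\{j:\sigma_j=a\}$ and put $Z=(1-\gamma sw_+)^{-1}$. Consider
$$\theta^0=0,\qquad v^a=\bar v+\gamma sZL^{-1}I^a. \tag{12}$$
Here $v_m^+=Z>0$ and $v_m^-=Z(1-\gamma sg_m)<0$. All other entries of $v^\pm$ are $-R+O(1)$.

For large $R$, action $+$ is strictly greedy at $[m]$, and action $0$ is strictly greedy at $[1]$ and at the hub. Thus $V_\theta([m])=Z$ and $V_\theta([1])=V_\theta(o)=0$. It follows that (12) is a zero, near which the limit field is affine.

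*A trap around it.* The block $\theta^0$ is autonomous and symmetric, with eigenvalues $-\lambda/m$ and $-(1-\gamma)/m$. Its field points into every small ball centered at $0$.

For $v^+$, use a box with half-widths
$$\ell=\tilde L^{-1}(\gamma sI^++\eta\mathbf 1),\qquad \eta=\frac{1-\gamma sw_+}{g_m}>0.$$
Then $\ell_m=1$ and $\tilde L\ell-\gamma s\ell_mI^+=\eta\mathbf 1$. When $\theta^0=0$, the affine field therefore points inward on every face.

For $v^-$, use half-widths $2g$. Since $\tilde L(2g)=2\cdot\mathbf 1$ and the deviation of $v^+$ contributes at most $\gamma s<1$, these faces also point inward.

Take the ball for $\theta^0$ small enough to preserve these inequalities, and shrink the whole product into the affine region. This gives a trap on which $v_m^+>0>v_m^-$. Reversing the cells and exchanging $+$ with $-$ is a symmetry of the instance, and gives a disjoint trap. This proves Statement 3. ∎

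## APPENDIX III
## PROOF OF THEOREM 3.2

### A. Sufficiency

Let $d$ be the difference of two ODE solutions, and consider a coordinate with $|d_i^a|=\|d\|_\infty$. Exchanging the solutions if necessary, assume $d_i^a\ge0$. Their targets differ by at most $\gamma\|d\|_\infty$, so by (5) every sample makes a nonpositive contribution to $\dot d_i^a$.

By (L4), samples with $f(x)=e_i$ and action $a$ contribute at most $-(1-\gamma)\|d\|_\infty$. These samples have positive probability. Hence $\|d\|_\infty$ decays at a fixed exponential rate, and Lemma 1.2 applies.

### B. Amplifying a collision

Suppose (6) fails for $p$ and $i$ at a point of differentiability $(\vartheta^\circ,y^\circ)$. By (L3) we may take $\vartheta_i^\circ=0$. At this point put
$$\Gamma^\circ=\Gamma_i,\qquad b_0=-\partial_i\Gamma_i,\qquad k_*=\gamma\partial_y\Gamma_i,\qquad k_j=\partial_j\Gamma_i\quad(p_j>0,\ j\ne i).$$
Let $J$ consist of $*$ and these indices $j$. Let $S_+$ and $S_-$ be the sums of the positive and negative parts of $(k_j)_{j\in J}$. Failure of (6) means $b_0<S_++S_-$.

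By (L3), $b_0=\sum_{j\ne*}k_j+k_*/\gamma$. If $S_-=0$, this would give $b_0\ge S_+$. Thus $S_->0$, and we can choose $\eta>0$ with
$$0<b:=b_0+\eta<S_++S_-.$$

Use two actions, $1$ and $2$, played with equal probability unless stated otherwise. The hub lies entirely in a cell of its own, also denoted $o$. Given an input cell $I$, we recursively define an *amplifier* of depth $l$, sign $\sigma$ and offset $\beta$. It is a tree of new cells with root $c$.

At depth $0$ it has one probe, with membership $e_c$, weight $\varepsilon$ and reward $\beta$. The probe moves to $[I]$ if $\sigma=+$, and to the hub if $\sigma=-$.

At depth $l\ge1$, build for each $j\in J$ a new amplifier of depth $l-1$, with root $c_j$. Its sign is $\sigma$ if $k_j\ge0$ and $-\sigma$ otherwise. Its offset is $\beta+\vartheta_j^\circ$ for $j\ne*$, and $0$ for $j=*$. Add two probes.

- The first has membership $p$, with $c$ in position $i$ and $c_j$ in position $j$ for $j\ne*$. It has weight $\varepsilon^{l+1}$, reward $\beta+y^\circ$ and successor $[c_*]$.
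- The second has membership $e_c$, weight $\eta\varepsilon^{l+1}$, reward $\beta-\Gamma^\circ/\eta$ and successor $o$.

Any other update of $c$ will have stationary probability $O(\varepsilon^{l+2})$, and so disappears from the limit field.

Let $\bar\theta$ assign each amplifier cell its offset, for both actions, and assign zero to the hub and input cells. The contributions of the two probes to $c$ cancel at $\bar\theta$. Write $\theta=\bar\theta+\nu d$ and $U(c)=\max_ad_c^a$. Divide the limit field by $\nu$ and let $\nu\to0$. By differentiability and (L3), its components converge locally uniformly to
$$\begin{aligned}
&\gamma U(o)-d_o^a &&\text{at the hub},\\
&\gamma U(I)-d_c^a\quad\text{or}\quad\gamma U(o)-d_c^a &&\text{at depth }0,\\
&\textstyle\sum_{j\ne*}k_jd_{c_j}^a+k_*U(c_*)+\eta\gamma U(o)-b\,d_c^a &&\text{at depth }l\ge1.
\end{aligned} \tag{13}$$
A trap for this field gives a trap for $h$, on choosing first $\nu$ and then $\varepsilon$ small.

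When $U(I)=u$ is held fixed, (13) vanishes at $d_o^a=0$ and $d_c^a=\sigma A_l^\sigma u$, where
$$A_0^+=\gamma,\qquad A_0^-=0,\qquad bA_l^\sigma=S_+A_{l-1}^\sigma+S_-A_{l-1}^{-\sigma}.$$
Solving this recursion gives
$$A_l^\pm=\frac\gamma2\left[\Big(\frac{S_++S_-}{b}\Big)^l\pm\Big(\frac{S_+-S_-}{b}\Big)^l\right].$$
Thus $A_l^+\to\infty$ along even $l$. Since $A_{l+1}^-\ge S_-A_l^+/b$, the gains $A_l^-$ are unbounded too.

It remains to specify how an input cell $I$ is updated. Only action $2$ is played at $[I]$. An amplifier of depth $D$, offset $0$ and root $c$ *drives* $I$ through one further probe. This probe has membership $e_I$, action $1$, weight $\varepsilon^{D+2}$, reward $\nu r_I$ and successor $[c]$. The rescaled components for $I$ are
$$\gamma U(o)-d_I^2,\qquad r_I+\gamma U(c)-d_I^1. \tag{14}$$

### C. Bistability

Choose $D$ with $\gamma A_D^->1$. Take two input cells $I,I'$ with $r_I=r_{I'}=1$, and two amplifiers of depth $D$, sign $-$ and offset $0$. One has input $I$ and drives $I'$. The other has input $I'$ and drives $I$.

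The field (13)–(14) has a zero with
$$d_I^1=1,\qquad d_{I'}^1=1-\gamma A_D^-<0,\qquad d_I^2=d_{I'}^2=0.$$
Near this zero, $U(I')=d_{I'}^2$. The field is therefore triangular in the following order: the hub; $d_I^2$ and $d_{I'}^2$; the amplifier with input $I'$, by increasing depth; $d_I^1$; the other amplifier; $d_{I'}^1$.

Hence the zero has arbitrarily small traps. Exchanging $I$ and $I'$ gives a disjoint trap, which proves Statement 2.

### D. Divergence

For a linear rule take $(\vartheta^\circ,y^\circ)=0$ and $\nu=1$, so that all offsets vanish. Choose $D$ with $\gamma A_D^+>1$. Use one input cell $I$ with $r_I=0$, and one amplifier of depth $D$ and sign $+$ that has input $I$ and drives $I$. All rewards are zero, so $h$ is positively homogeneous.

Write $\theta=(z,w)$, where $z=\theta_I^1$. With $z$ held at $1$, the limit field for $w$ is triangular. Its zero has a box trap $\mathcal T$ on which the limit component for $z$, namely $\gamma U(c)-1$, is positive.

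Before rescaling, $h_z$ is of order $\varepsilon^{D+2}$. Every other component carries a factor of order at least $\varepsilon^{D+1}$. For small $\varepsilon$, the velocity of the ratio $w/z$,
$$h_w(1,w/z)-(w/z)\,h_z(1,w/z),$$
therefore points strictly into $\mathcal T$. Moreover, $h_z(1,\cdot)>0$ on $\mathcal T$.

So the flow preserves the cone over $\{1\}\times\mathcal T$ and increases $z$ there. Over times in $[1,2]$, it maps this base into a compact subset of the interior of the cone and multiplies $z$ by at least $1+2\epsilon_0$, for some $\epsilon_0>0$.

Start in the base and apply Lemma 1.1 with $T=1$ and a small tolerance. With probability at least $1-C\sum\alpha_t^2$, induction shows that every $\theta_{t_n}$ lies in the cone, that $z_{t_n}\ge(1+\epsilon_0)^n$, and that $z_t\ge z_{t_n}/2$ within window $n$. This proves Statement 3. ∎

## APPENDIX IV
## PROOF OF THEOREM 3.3

By Theorem 3.2, $\Gamma$ satisfies (5). The examples below have one action and a hub in its own cell. Unvisited states are omitted, and no perturbation is needed. Given $\bar\theta$ with $\bar\theta_o=0$, we assign to every transition the reward
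$$r(x,x')=Q_{\bar\theta}(x)-\gamma Q_{\bar\theta}(x'), \tag{15}$$
so that $Q^*=Q_{\bar\theta}$.

### A. Exactness and the projected fixed point

Given $p$ and $\vartheta$, take one probe with membership $p$ and one with membership $e_j$ for each cell $j$ of $p$. All return to the hub. Use (15) with $\bar\theta=\vartheta$ on these cells. Then $h_i(\bar\theta)$ is a positive multiple of $\Gamma_i(p;\vartheta,p^\top\vartheta)$. Under the hypothesis of Statement 1, $\Gamma_i(p;\cdot,\cdot)$ therefore vanishes on the hyperplane $y=p^\top\vartheta$.

Suppose $p_i<(1+\gamma)/2$. By (5), $\Gamma_i$ is nonincreasing in both of the directions
$$(v,u)=(2e_i-\mathbf 1,\gamma)\qquad\text{and}\qquad(v,u)=(\mathbf 1,0).$$
The first increases $y-p^\top\vartheta$, at rate $1+\gamma-2p_i$. The second decreases it. From any point, one of the two forward rays meets the hyperplane, so $\Gamma_i\ge0$. One of the two backward rays also meets it, so $\Gamma_i\le0$. Hence $\Gamma_i\equiv0$.

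Rule (7) is local and satisfies (6). By the Bellman equation, its mean field vanishes at any parameter representing $Q^*$. Appendix III-A then completes Statement 1.

For Statement 2, recall that with one action the projected equation is the linear system
$$\mathbb E\big[f(x)(f(x)-\gamma f(x'))^\top\big]\theta=\mathbb E[f(x)r].$$
Its matrix is nonsingular, by stationarity and the Cauchy–Schwarz inequality [18]. If $\Gamma$ solved it on all finite anchored instances, the preceding argument would show that $\Gamma$ ignores the probe with $p=(\frac12,\frac12)$. Changing the reward at that probe changes the solution but not the iterates, a contradiction.

### B. The lower bound on the error

Let $p$ be uniform on $k\ge2$ cells. Applying (5) in direction $(e_i,\gamma)$ shows that $\Gamma_i$ decreases in $\vartheta_i$ at rate at least $\gamma\chi_k$. There is thus a unique $\psi(y)$ with $\Gamma_i(p;\psi(y)e_i,y)=0$.

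By (5) in direction $(2e_i-\mathbf 1,0)$ and (L3), $\Gamma_i$ is nonincreasing in direction $(2e_i,1)$. Therefore
$$\psi(y+s)\le\psi(y)+2s\qquad(s\ge0).$$
Put $\varpi=\omega$ if $\psi(0)\ge0$, and $\varpi=-\omega$ otherwise. In both cases,
$$|\varpi+\psi(-\varpi/k)|\ge(1-2/k)\,\omega. \tag{16}$$

Take cells $c_0=o,c_1,\dots,c_D$ with $\bar\theta=0$, and read $[c_0]$ as the hub. For each $1\le l\le D+1$, add $k-1$ helper cells with $\bar\theta=\varpi$. Each helper has a probe lying entirely in its cell, with weight $\varepsilon^{2l-1}$ and successor $[c_{l-1}]$.

For each $1\le l\le D$, add a probe uniform on $c_l$ and the helpers of level $l$, with weight $\varepsilon^{2l}$ and successor $[c_{l-1}]$. With rewards (15), this instance is anchored and $Q^*$ is representable with variation $\omega$.

Visits to $[c_l]$, for $l\ge1$, have mass $O(\varepsilon^{2l+1})$, so the limit field is triangular. At its zero, $\theta_o=0$, and the helpers of level $l$ have value $n_l=\varpi+\gamma\theta_{c_{l-1}}$. The uniform probe has target $n_l-\varpi/k$. By (L3),
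$$\theta_{c_l}=n_l+\psi(-\varpi/k)=\gamma\theta_{c_{l-1}}+\varpi+\psi(-\varpi/k).$$
With (16), this gives
$$|\theta_{c_D}|\ge(1-\gamma^D)(1-2/k)\frac{\omega}{1-\gamma}.$$

This zero has arbitrarily small traps, each of which is a trap for $h$ when $\varepsilon$ is small. Every trap for $h$ contains $\theta^*$, because $\theta^*$ attracts all ODE solutions. Since $Q^*([c_D])=0$, taking $k$ and $D$ large and then $\varepsilon$ small proves the lower bound.

### C. The upper bound for full averaging

By Theorem 3.1, $\Gamma^1$ converges on every instance. Its limit satisfies
$$\theta_i^{*a}=\frac{\mathbb E_\mu[\delta(x,a)f_i(x)\,\mathbf HQ_{\theta^*}(x,a)]}{\mathbb E_\mu[\delta(x,a)f_i(x)]}.$$
We have $\|\mathbf HQ_{\theta^*}-Q^*\|_\infty\le\gamma\|\theta^*-\bar\theta\|_\infty$, and $|Q^*(x,a)-\bar\theta_i^a|\le\omega$ whenever $f_i(x)>0$. Hence
$$\|\theta^*-\bar\theta\|_\infty\le\omega+\gamma\|\theta^*-\bar\theta\|_\infty,$$
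and so $\|Q_{\theta^*}-Q^*\|_\infty\le\omega/(1-\gamma)$. ∎

## REFERENCES

[1] F. S. Melo and M. I. Ribeiro, "Convergence of Q-learning with linear function approximation," *European Control Conference*, 2007.

[2] C. Watkins and P. Dayan, "Q-learning," *Machine Learning*, vol. 8, 1992.

[3] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," *ICML*, 1995.

[4] J. N. Tsitsiklis and B. Van Roy, "Feature-based methods for large scale dynamic programming," *Machine Learning*, vol. 22, 1996.

[5] P. Mehta and S. Meyn, "Optimistic training and convergence of Q-learning," arXiv:2602.06146, 2026.

[6] S. Singh, T. Jaakkola and M. Jordan, "Reinforcement learning with soft state aggregation," *Advances in Neural Information Processing Systems 7*, 1995.

[7] G. Gordon, "Stable function approximation in dynamic programming," *ICML*, 1995.

[8] S. Reynolds, "The stability of general discounted reinforcement learning with linear function approximation," *UK Workshop on Computational Intelligence*, 2002.

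[9] C. Szepesvári and W. Smart, "Interpolation-based Q-learning," *ICML*, 2004.

[10] S. Meyn and R. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[11] M. Wiering, "Convergence and divergence in standard and averaging reinforcement learning," *ECML*, 2004.

[12] F. S. Melo, S. Meyn and M. I. Ribeiro, "An analysis of reinforcement learning with function approximation," *ICML*, 2008.

[13] H.-D. Lim and D. Lee, "Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration," arXiv:2504.10865, 2025.

[14] D. Lee and H.-D. Lim, "A switching system theory of Q-learning with linear function approximation," arXiv:2605.11021, 2026.

[15] A. Merke and R. Schoknecht, "A necessary condition of convergence for reinforcement learning with function approximation," *ICML*, 2002.

[16] A. Merke and R. Schoknecht, "Convergence of synchronous reinforcement learning with linear function approximation," *ICML*, 2004.

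[17] M. Hutter, S. Yang-Zhao and S. J. Majeed, "Conditions on features for temporal difference-like methods to converge," arXiv:1905.11702, 2019.

[18] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Automatic Control*, vol. 42, 1997.

[19] V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed. Springer, 2006.

[20] P. Oswald, "A counterexample concerning the $L_2$-projector onto linear spline spaces," *Mathematics of Computation*, vol. 77, 2008.

[21] S. K. Godunov, "A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics," *Matematicheskii Sbornik*, vol. 47, 1959.

[22] A. Marshall, I. Olkin and B. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[23] V. Borkar and S. Meyn, "The O.D.E. method for convergence of stochastic approximation and reinforcement learning," *SIAM J. Control and Optimization*, vol. 38, 2000.
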